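\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\overline{R}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent{\bf #1}}

\title{When Attacks Are Costly: Limits of Learning to Time Security Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender who resets keys against a stealthy attacker can learn a good reset period from the timestamps of past compromises. Zheng, Shroff, and Mohapatra showed that when attacks are free, $K$ candidate periods cost about as much to explore as one. When each attack has a random hidden cost, their regret bound grows linearly in $K$. We determine how far this bound can be improved. If the attacker decides before learning how long its attack will take, the linear dependence is necessary, and the regret over an interval of periods is $\Omega(T^{2/3})$. If the attacker knows its attack time, and this time has a bounded density, learning is much easier: with gap $\Delta$, the optimal worst-case coefficient of $\log T$ is $\Theta(\min\{K,\log(1/\Delta)\}/\Delta)$. For the lower bound, we use a code and a ball-growing argument to hide $\Omega(\log(1/\Delta))$ independent bandit arms in a single attack time distribution. An entropy inequality for heat flow on graphs gives the matching upper bound. Against this attacker we also show that the minimax regret over an interval is $\min\{\sqrt{LT},T^{2/3}\}$ up to logarithmic factors, where $L$ bounds the density.
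\end{abstract}

\section{Introduction}
Keys, passwords, and virtual machines are refreshed regularly because an intruder may hold them without being noticed. Frequent updates are expensive, while rare ones leave the intruder in control for a long time. The right period depends on how fast the attacker is and on how much an attack costs it, and the defender usually knows neither.

\citet{zsm} posed the choice of period as a bandit problem. Their main result concerns an attacker who moves for free and therefore attacks in every round. A long period then reveals what every shorter period would have lost. These side observations give regret $O(\Delta^{-1}\log T)$ as $T\to\infty$, where $\Delta$ is the smallest gap, however large the number $K$ of periods is. They also treat an attacker with a random hidden cost, who attacks only when the period is long enough to repay it. There they give up side observations, explore each period separately, and obtain $O(K\Delta^{-1}\log T)$. They prove no lower bounds.

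In this work, we ask whether the factor $K$ is necessary. The answer depends on what the attacker knows. A \emph{blind} attacker, the one described by \citet{zsm}, compares its cost with its expected time in control. An \emph{informed} attacker first sees how long the attack would take, for instance because it knows which exploit it holds. Both are cases of their random threshold model, and their bound is the same for both. We show that the informed attacker is far easier to learn against, because its choice of which attacks to launch leaves information about its costs in the timestamps.

We make the following contributions.
\begin{itemize}
\item Against a blind attacker, the coefficient $K/\Delta$ of $\log T$ is optimal for $K$ up to order $1/\Delta$, and the regret over an interval of periods is $\Omega(T^{2/3})$. Both bounds hold even if the attack time distribution is known.
\item Against an informed attacker with a bounded attack time density, the optimal worst-case coefficient is $\Theta(\min\{K,\log(1/\Delta)\}/\Delta)$. This is our main result. The effective number of arms drops exponentially, but it does not drop to a constant. The same example forces regret $\Omega(\sqrt{T\log T})$ on a suitable finite set of periods.
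\item Against an informed attacker whose attack time density is at most $L$, the minimax regret over an interval is $\widetilde\Theta(\min\{\sqrt{LT},T^{2/3}\})$. The cost distribution is arbitrary.
\end{itemize}

Our results assume that costs are independent of attack times. The upper bounds hold for every monotone loss. The lower bounds hold for concave losses, including the binary and linear ones, with a fixed range of periods and a fixed defense cost. We have not optimized constants or powers of logarithms, and our policies are meant to certify the lower bounds rather than to be deployed. The main result is tight for each fixed $L\ge4$; we do not determine its joint dependence on $L$ and $\Delta$.

\section{Related Work}
The timing of stealthy takeovers was formalized in the FlipIt game \citep{flipit}. \citet{zsm} cast its learning version as a time associative bandit \citep{gyorgy}, and theirs is the only regret analysis with hidden attack costs that we know of. Learning from censored durations has since been studied for restarts \citep{cayci} and for block replacement \citep{block}. In those models the chosen duration only censors the event of interest. In ours it also determines whether the event happens.

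Deterring an attacker with a random cost resembles posting a price to a random buyer, for which \citet{kl} introduced the $T^{2/3}$ lower bound construction; see also \citet{zhang} on thresholds with censored feedback. Our bounds for the blind attacker adapt that construction and the argument of \citet{lr}. The informed attacker produces data of product form, as in quasi-independent contingency tables \citep{goodman}. In rank-one bandits \citep{rankone}, an action selects one entry of a product matrix. In contrast, our action selects a whole anti-diagonal, returns at most one position on it, and costs a weighted sum of its entries.

Several of our tools come from elsewhere. The example combines Gilbert--Varshamov counting with ball growing \citep{awerbuch}. Lemma~\ref{lem:heat} adapts to matchings the heat kernel and entropy method with which \citet{ggns} sharpened the localization theorem of \citet{srs}. Algorithm~\ref{alg:finite} follows the estimate, explore, and test pattern for structured bandits \citep{gl,ls17}. Algorithm~\ref{alg:cont} uses staged elimination \citep{ao}, expander decomposition \citep{kvv}, and the stability of matrix scaling under a spectral gap \citep[cf.][]{klr}.

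\section{Model}
The game lasts $T$ rounds. In round $t$ the defender picks a period $x_t\in X\subseteq[x_{\min},x_{\max}]$, where $0<x_{\min}<x_{\max}$. The attacker has an attack time $a_t\ge0$ with density $\phi$ and a cost $c_t\ge0$ with $G(u)=\Prb(c_t<u)$. All these times and costs are independent. Given $x_t=x$, a blind attacker attacks if $B(x)>c_t$, where $B(x)=\E[(x-a_1)^+]$. An informed attacker attacks if $x-a_t>c_t$. Either way, it attacks when $x_t$ exceeds a threshold that is i.i.d.\ across rounds, as in the appendix of \citet{zsm}.

The resource is \emph{compromised} if there is an attack and $a_t<x_t$. The defender then observes $a_t$ and loses $c_d+f(x_t-a_t)$. Otherwise it observes only that there was no compromise and loses $c_d$. Here $c_d\ge0$, and $f:\mathbb R\to[0,1]$ is nondecreasing and zero on $(-\infty,0]$. The observed timestamp thus has sub-probability density
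\begin{equation}\label{eq:p}
p_x(a)=\phi(a)\,G(B(x))\,\one\{a<x\}\quad\text{(blind)},\qquad
p_x(a)=\phi(a)\,G(x-a)\quad\text{(informed)}.
\end{equation}
Let $q(x)=\int f(x-a)p_x(a)\,da$, $l(x)=c_d+q(x)$, $\lambda(x)=l(x)/x$, and $\lambda^*=\inf_{x\in X}\lambda(x)$. The gap of a period and the regret of a policy are
\[
\Delta(x)=l(x)-\lambda^*x,\qquad \R=\E\sum_{t=1}^T\Delta(x_t).
\]
For finite $X$, let $\Delta_{\min}$ be the smallest positive gap.

An \emph{instance} is a pair $(\phi,G)$. For $L\ge1$, let $\mathcal B_L$ and $\mathcal I_L$ be the classes of blind and informed instances with $\phi\le L$. Policies may be randomized and may depend on $X,T,f,c_d$, and the class. A policy is \emph{consistent} if $\R=O(T^\epsilon)$ for every $\epsilon>0$ on every instance in the class. We write $C$ for constants that depend only on $x_{\min},x_{\max},c_d$. The notation $\widetilde O$ hides such constants and fixed powers of $\log T$.

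\head{Side observations:} A compromise at $x$ does not reveal whether the attacker would have moved against a shorter period. For an informed attacker, however, \eqref{eq:p} shows that one period probes $G$ over a whole range of dwell times $x-a$. The difficulty is that a change in $G$ can be masked by a change in $\phi$. It helps to picture a bipartite graph with attack times on one side and dwell times on the other. Each period is a matching, and the weight of an edge is the product of unknown weights at its endpoints. We need to know how many matchings can have their weights varied independently.

\section{Lower Bounds}
Throughout this section $[x_{\min},x_{\max}]=[3,4]$, $c_d=0.1$, and $f$ is concave on $[0,\infty)$ with $f(4)=1$. Hence $f(u)/u$ is nonincreasing, and $f(u)\ge u/4$ on $[0,4]$. Call an instance \emph{balanced} if, for some $\lambda_0\in[0.05,0.1]$, we have $\lambda(x)=\lambda_0$ and $\int p_x\le1/2$ for all $x\in[3,4]$. All our examples perturb a balanced instance, whose densities we denote by $p^0_x$. The first lemma describes the available perturbations.

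\begin{lemma}\label{lem:tilt}
(a) There is a balanced blind instance such that, for every $\frac16$-Lipschitz $V:[3,4]\to[0,\infty)$, some instance in $\mathcal B_1$ has $p_x=e^{-V(x)}p_x^0$. In all these instances the attack time is uniform on $[0,1]$.

(b) Let $A\subseteq[0,1]$ have measure $|A|>0$. There is a balanced informed instance, with each $p^0_x$ supported on $A$, such that for every measurable $U:A\to[-0.1,0.1]$ and every $\frac1{12}$-Lipschitz $V:[2,4]\to[-0.1,0.1]$, some instance in $\mathcal I_{1/|A|}$ has $p_x(a)=e^{U(a)-V(x-a)}p_x^0(a)$.
\end{lemma}
\begin{proof}
(a) Let $\bar f(x)=\int_0^1f(x-a)\,da\ge1/2$ and $g(x)=0.05(x-2)/\bar f(x)\le0.2$. The ratio $\bar f(x)/(x-1)$ is nonincreasing, because both $f(x-a)/(x-a)$ and $(x-a)/(x-1)$ are. So $\log g$ grows at least as fast as $\log\frac{x-2}{x-1}$, whose slope on $[3,4]$ is at least $1/6$. Thus $ge^{-V}$ is continuous and nondecreasing. Since $B(x)=x-1/2$, some cost distribution has $G(B(x))=g(x)e^{-V(x)}$. For $V=0$ we get $l(x)=0.05x$.

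(b) Let $\bar a$ be the mean of the uniform distribution on $A$, and let $w=0.8/(1+\bar a)\in[0.4,0.8]$. Put $\phi=we^U/|A|$ on $A$. This has mass less than one, and we spread the remaining mass uniformly on $[4,5]$. On $[2,4]$ let $g(u)=(u-1)/(8f(u))\le3/8$. Then $\log g$ grows at least as fast as $\log\frac{u-1}{u}$, whose slope is at least $1/12$. So $G=ge^{-V}$ extends to a continuous cost distribution. For $U=V=0$ we get $l(x)=0.1+w(x-1-\bar a)/8=wx/8$.
\end{proof}

The second lemma converts perturbations into regret. It is a standard change of measure, proved in the Appendix.

\begin{lemma}\label{lem:red}
Fix a balanced instance, a class of instances, $K\ge2$, and $0<\eta\le0.1$.

(a) Let $X=\{x_1,\dots,x_K\}$. Suppose that for each $\theta\in[0,\eta]^K$ the class has an instance with $p_{x_k}=e^{-\theta_k}p^0_{x_k}$ for all $k$. Then on one of these instances, with a unique optimal period and $\Delta_{\min}\ge\eta/50$, every consistent policy has $\liminf_T\R/\log T\ge(K-1)/(100\eta)$.

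(b) Let $\eta=\frac14\sqrt{K/T}$, and let $X_1,\dots,X_K\subseteq X$ be disjoint. Suppose that for each $k$ the class has an instance with $e^{-\eta}p_x^0\le p_x\le p_x^0$ for all $x\in X$, with $p_x=p_x^0$ outside $X_k$, and with $p_x=e^{-\eta}p_x^0$ for some $x\in X_k$. Then every policy has $\R\ge\sqrt{KT}/400$ on one of them.
\end{lemma}

\subsection{Discrete Defense Periods}
To apply Lemma~\ref{lem:red}(a) to an informed attacker, we must solve $V(x_k-a)-U(a)=\theta_k$ for all $k$ and all $a\in A$. If $A$ is very small, the sets $x_k-A$ can be disjoint and this is easy. A bounded density forces $A$ to have constant measure, so these sets overlap heavily, and each cycle in the bipartite graph imposes a linear constraint on $\theta$. We construct a dense set for which every one of these constraints is trivial. Below, $\one_k$ is the $k$-th unit vector.

\begin{lemma}\label{lem:code}
Let $K\ge2$, $r=12K$, and $M=2^r$. There are distinct $s_1,\dots,s_K\in\{1,\dots,M\}$, a set $D\subseteq\{0,\dots,M-1\}$ with $|D|\ge M/2$, and maps $y:D\to\mathbb Z^K$ and $y':D+\{s_1,\dots,s_K\}\to\mathbb Z^K$ such that
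\[
\|y(i)\|_1\le2r\quad\text{and}\quad y'(i+s_k)=y(i)+\one_k\qquad\text{for all }i\in D\text{ and all }k.
\]
\end{lemma}
\begin{proof}
With $\tau=2^{-1/8}$, the number of $n\in\mathbb Z^K$ with $\|n\|_1\le4r+2$ is at most
\[
\tau^{-(4r+2)}\sum_{n\in\mathbb Z^K}\tau^{\|n\|_1}=2^{6K+1/4}\Big(\frac{1+\tau}{1-\tau}\Big)^K\le2^{11K+1/4}<M.
\]
For $s$ uniform in $\{1,\dots,M\}^K$ and $n\neq0$, we have $\Prb(\langle n,s\rangle=0)\le1/M$. So we can fix $s$ with
\begin{equation}\label{eq:code}
\langle n,s\rangle\ne0\qquad\text{whenever }0<\|n\|_1\le4r+2.
\end{equation}
In particular, the $s_k$ are distinct.

Join distinct $i,i'\in\{0,\dots,M-1\}$ if $i-i'=s_k-s_{k'}$ for some $k,k'$. Repeat the following until no vertex remains. Pick a vertex $o$, and let $N_t$ be the ball of radius $t$ around it in the remaining graph. Take the least $t$ with $|N_{t+1}|\le2|N_t|$; since $|N_t|\ge2^t$, we have $t\le r$. Declare $N_t$ a cluster with center $o$, and delete $N_{t+1}$. Let $D$ be the union of the clusters. Then $|D|\ge M/2$, and no edge joins two different clusters.

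For $i$ in a cluster with center $o$, a path of length at most $r$ from $o$ to $i$ gives a vector $y(i)$ with $i=o+\langle y(i),s\rangle$ and $\|y(i)\|_1\le2r$. It remains to check that $y'(i+s_k)=y(i)+\one_k$ is well defined. Suppose $i+s_k=i'+s_{k'}$ with $i,i'\in D$. Then $i$ and $i'$ are equal or adjacent, so they have the same center. Hence $n=y(i)+\one_k-y(i')-\one_{k'}$ satisfies $\langle n,s\rangle=0$ and $\|n\|_1\le4r+2$. By \eqref{eq:code}, $n=0$.
\end{proof}

\begin{theorem}\label{thm:lbfinite}
Let $K\ge2$ and $\Delta>0$. Consider either (a) the class $\mathcal B_1$ with $K\le1/(300\Delta)$, or (b) the class $\mathcal I_4$ with $K\le\frac1{24}\log_2(1/\Delta)$. There are a set $X$ of $K$ periods and an instance, with a unique optimal period and $\Delta_{\min}\ge\Delta$, on which every consistent policy has
\[
\liminf_{T\to\infty}\frac{\R}{\log T}\ge\frac{K-1}{5000\,\Delta}.
\]
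Moreover, for every large $T$ there is a set of $O(\log T)$ periods on which the minimax regret over $\mathcal I_4$ is $\Omega(\sqrt{T\log T})$.
\end{theorem}
\begin{proof}
Put $\eta=50\Delta\le0.1$. By Lemma~\ref{lem:red}(a), it suffices to realize each $\theta\in[0,\eta]^K$.

(a) Take $x_k=3+k/K$. Let $V$ interpolate the values $V(x_k)=\theta_k$ linearly and be constant on $[3,x_1]$. Its slopes are at most $K\eta\le1/6$ in absolute value, so Lemma~\ref{lem:tilt}(a) applies.

(b) Here $\eta\le50\cdot2^{-24K}$. With the objects of Lemma~\ref{lem:code}, define
\[
x_k=3+\frac{s_k}M,\qquad A_i=\Big[1-\frac{i+1/2}M,\,1-\frac iM\Big],\qquad W_j=\Big[2+\frac jM,\,2+\frac{j+1/2}M\Big].
\]
Then $x_k-A_i=W_{i+s_k}\subseteq[2,4]$, and $A=\bigcup_{i\in D}A_i$ has measure at least $1/4$. Set $U=\langle\theta,y(i)\rangle$ on $A_i$. Set $V=\langle\theta,y'(j)\rangle$ on $W_j$ for each $j$ in the domain of $y'$. Extend $V$ linearly between these intervals and by constants at the two ends. Both $|U|$ and $|V|$ are at most $(2r+1)\eta\le0.1$. The intervals $W_j$ are at least $1/(2M)$ apart, so $V$ has Lipschitz constant at most
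\[
4M(2r+1)\eta\le200(24K+1)2^{-12K}\le1/12.
\]
For $a\in A_i$ we have $V(x_k-a)-U(a)=\langle\theta,y'(i+s_k)-y(i)\rangle=\theta_k$. Lemma~\ref{lem:tilt}(b) now gives the required instance in $\mathcal I_4$.

For the last claim, take $K=\lfloor\frac1{50}\log_2T\rfloor$ and $\eta=\frac14\sqrt{K/T}\le2^{-24K}$. Use the construction in (b) with $\theta=\eta\one_k$, and apply Lemma~\ref{lem:red}(b) with $X_k=\{x_k\}$.
\end{proof}

\begin{remark}
The masking in (b) is exact. Changing $\theta_k$ alters both $\phi$ and $G$, yet it leaves the distribution of the feedback at every other period in $X$ unchanged, even though timestamps are observed with infinite precision.
\end{remark}

\subsection{Continuous Defense Periods}
\begin{theorem}\label{thm:lbcont}
Let $X=[3,4]$ and $T\ge1152$. The minimax regret is $\Omega(T^{2/3})$ over $\mathcal B_1$, even among instances where $l$ is $1$-Lipschitz. For $L\ge8$, it is $\Omega(\min\{\sqrt{LT},T^{2/3}\})$ over $\mathcal I_L$.
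\end{theorem}
\begin{proof}
Split $[3,4)$ into intervals $X_k=[u_k,u_k+h)$ of length $h=1/K$, and put $\eta=\frac14\sqrt{K/T}$. We verify the hypothesis of Lemma~\ref{lem:red}(b). In both cases below, $K\ge2$ and $\eta\le0.1$.

For $\mathcal B_1$, take $K=\lfloor(T/9)^{1/3}\rfloor$, and let $V$ be the symmetric tent of height $\eta$ on $X_k$. Its slope is $2K\eta\le1/6$, so Lemma~\ref{lem:tilt}(a) applies. The loss $l(x)=0.1+0.05(x-2)e^{-V(x)}$ is $1$-Lipschitz.

For $\mathcal I_L$, take $K=\lfloor\min\{L/4,(T/144)^{1/3}\}\rfloor$, $A=[0,1/L]$, and $U=0$. Let $V$ be the trapezoid that is supported on $[u_k,u_k+3h/4]$ and equals $\eta$ on $[u_k+h/4,u_k+h/2]$. Its slope is $4K\eta\le1/12$, so Lemma~\ref{lem:tilt}(b) applies. Since $1/L\le h/4$, for all $a\in A$ we have $V(x-a)=0$ if $x\notin X_k$, and $V(x-a)=\eta$ if $x=u_k+h/2$.
\end{proof}

\section{Optimal Timing Algorithms}
We now match the lower bounds, returning to general $x_{\min},x_{\max},c_d$, and $f$. As a baseline for $K$ periods, let UCB play each period once and then minimize $(\overline l(x)-\sqrt{2\log T/n_x})/x$, where $\overline l(x)$ is the average loss over the $n_x$ plays of $x$. By Hoeffding's inequality, all these confidence intervals hold with probability $1-2KT^{-3}$. On that event a chosen period has $\Delta(x)\le2\sqrt{2\log T/n_x}$. So against either attacker,
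\begin{equation}\label{eq:ucb}
\R\le\sum_{x:\Delta(x)>0}\frac{8\log T}{\Delta(x)}+CK\qquad\text{and}\qquad\R\le C\sqrt{KT\log T}.
\end{equation}
Since $l$ is nondecreasing, rounding a period down by $\epsilon$ raises $\lambda$ by at most $C\epsilon$. Hence UCB on a grid of $T^{1/3}$ points has regret $\widetilde O(T^{2/3})$ over an interval. These bounds match our lower bounds for the blind attacker. From here on the attacker is informed.

\subsection{Discrete Defense Periods}
Given a resolution $\delta\le\min\{1,x_{\max}\}/2$, let $M=\lceil x_{\max}/\delta\rceil$. Round timestamps to the cells $[i\delta,(i+1)\delta)$, $0\le i<M$, and let $\phi_i\le L\delta$ be the mass of $\phi$ on cell $i$. For an instance $I$, let $P^I_x$ be the law of the rounded feedback at period $x$, which has $M+1$ outcomes. Write $H^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$.

Algorithm~\ref{alg:finite} guesses the best period from a short pilot and then certifies the guess. It groups the other periods by gap. Each group shares one exploration budget, which is divided according to Lemma~\ref{lem:design} below and does not depend on the size of the group. The constant $C_0$ is sufficiently large in terms of $x_{\min},x_{\max},c_d$.

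\begin{algorithm}[t]
\caption{Certifying a period against an informed attacker}\label{alg:finite}
\begin{algorithmic}
\State {\bf Input:} A finite set $X$, the horizon $T$, the density bound $L$. Let $\ell=\log T$.
\State {\bf Pilot:} Play each period $\lceil\sqrt\ell\rceil$ times. Let $\hat x$ minimize $\overline l(x)/x$, and let $\hat\Delta(x)=\overline l(x)-x\overline l(\hat x)/\hat x$.
\State Let $\tilde\Delta$ be the largest of $1,\frac12,\frac14,\dots$ with $1/\log\ell\le\tilde\Delta\le\min_{x\ne\hat x}\hat\Delta(x)$. Set $\delta=(\tilde\Delta/(C_0L))^3$.
\State Choose $\hat I\in\mathcal I_L$ with every $P_x^{\hat I}$ within $H$-distance $\ell^{-1/8}$ of the pilot's empirical law at $x$.
\State If $\tilde\Delta$ or $\hat I$ does not exist, run UCB until $T$.
\State {\bf Exploration:} Play $\hat x$ for $n_{\hat x}=\lceil C_0^2\ell/\tilde\Delta^2\rceil$ rounds.
\For{each nonempty $S_m=\{x\ne\hat x:2^m\tilde\Delta\le\hat\Delta(x)<2^{m+1}\tilde\Delta\}$, $m\ge0$,}
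\State Take $\pi$ from Lemma~\ref{lem:design} for $\hat I$ and $S_m$.
\State Play each $x\in S_m$ for $n_x=\lceil C_0^2\pi_xL\ell\log M/(2^m\tilde\Delta)^2\rceil$ rounds.
\EndFor
\State {\bf Test:} Let $\hat P_x$ be the empirical laws from the exploration rounds. If $\hat x$ is optimal in every $J\in\mathcal I_L$ with $\sum_xn_xH^2(\hat P_x,P_x^J)\le2\ell$, play $\hat x$ until $T$. Otherwise run UCB afresh until $T$.
\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas. For a function $h$ on the vertices of a graph and an edge $e=(i,j)$, write $\nabla_eh=h(i)-h(j)$.

\begin{lemma}\label{lem:heat}
Let $(E_x)_{x\in S}$ be a finite family of matchings on $N$ vertices, with edge weights $g_e\in(0,\beta]$. There is a distribution $\pi$ on $S$ such that, for every $x\in S$ and every $h$,
\[
\Big(\sum_{e\in E_x}g_e|\nabla_eh|\Big)^2\le2\beta N\log N\sum_{x'\in S}\pi_{x'}\sum_{e\in E_{x'}}g_e(\nabla_eh)^2 .
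\]
\end{lemma}
\begin{proof}
First fix any strictly positive distribution $\pi$. Let $\mathcal L$ be the Laplacian whose quadratic form is the double sum on the right. Let $\sigma_x(\pi)$ be the maximum of $b^\top\mathcal L^+b$ over the vectors $b=\sum_{e=(i,j)\in E_x}\pm g_e(\one_i-\one_j)$, and let $b_x$ attain it. These vectors lie in the range of $\mathcal L$. By Cauchy--Schwarz, the left side of the claim is therefore at most $\sigma_x(\pi)\,h^\top\mathcal Lh$. We show that
\begin{equation}\label{eq:avg}
\sum_x\pi_x\sigma_x(\pi)\le Q:=\beta N\log N.
\end{equation}

For a vertex $v$ and $t>0$, the vector $h_{v,t}=e^{-t\mathcal L}\one_v$ is a probability vector, positive exactly on the component of $v$. By the spectral theorem,
\[
\sigma_x(\pi)=2\int_0^\infty\|e^{-t\mathcal L}b_x\|_2^2\,dt=2\sum_v\int_0^\infty\langle b_x,h_{v,t}\rangle^2\,dt.
\]
Write $h=h_{v,t}$, and restrict sums to the component of $v$. Since $E_x$ is a matching, $\sum_{e\in E_x}g_e(h(i)+h(j))\le\beta$. Cauchy--Schwarz and the inequality $2(u-u')^2/(u+u')\le(u-u')(\log u-\log u')$ give
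\[
\langle b_x,h\rangle^2\le\beta\sum_{e\in E_x}\frac{g_e(\nabla_eh)^2}{h(i)+h(j)}\le\frac\beta2\sum_{e\in E_x}g_e\,\nabla_eh\,\nabla_e\log h.
\]
The $\pi$-average of the right side is $\frac\beta2\langle\mathcal Lh,\log h\rangle$, which is $\frac\beta2$ times the time derivative of the entropy $-\sum_ih(i)\log h(i)$. This entropy starts at $0$ and never exceeds $\log N$. Integrating over $t$ and summing over $v$ proves \eqref{eq:avg}.

It remains to turn the average into a maximum. For any distribution $\omega$ on $S$, let $\pi(\omega)$ be the mean of $\omega$ and the uniform distribution, and let $z_x=(\sigma_x(\pi(\omega))-2Q)^+$. This is continuous in $\omega$, because the kernel of $\mathcal L$ does not vary. By Brouwer's theorem, the map $\omega\mapsto(\omega+z)/(1+\sum_xz_x)$ has a fixed point. If $z\ne0$ there, then $\omega$ is proportional to $z$, so $\sum_x\omega_x\sigma_x>2Q$. This contradicts \eqref{eq:avg}, as $\omega\le2\pi(\omega)$. Hence $\sigma_x(\pi(\omega))\le2Q$ for all $x$.
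\end{proof}

The next lemma transfers this inequality to our model. Its proof is in the Appendix.

\begin{lemma}\label{lem:design}
For all $I,J\in\mathcal I_L$ and every period $x$,
\begin{equation}\label{eq:direct}
|q^I(x)-q^J(x)|\le2H(P_x^I,P_x^J)+2L\delta.
\end{equation}
For each $I\in\mathcal I_L$ and each finite set $S$ of periods, there is a distribution $\pi$ on $S$ such that, for all $J\in\mathcal I_L$ and $x\in S$,
\begin{equation}\label{eq:design}
q^I(x)-q^J(x)\le C\sqrt{L\log M}\,\Big(\sum_{x'\in S}\pi_{x'}H^2(P^I_{x'},P^J_{x'})+L\delta\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:ubfinite}
For every finite $X$, Algorithm~\ref{alg:finite} is consistent on $\mathcal I_L$. On every instance with a unique optimal period,
\[
\limsup_{T\to\infty}\frac{\R}{\log T}\le\frac{CL\log(2+L/\Delta_{\min})}{\Delta_{\min}}.
\]
\end{theorem}
\begin{proof}
Fix $X$, $L$, and the true instance $I$, and let $T$ be large. Whatever the pilot shows, $M\le(\log\ell)^{O(1)}$ and $\sum_xn_x\le\ell(\log\ell)^{O(1)}$. The method of types \citep[Chapter 11]{ct} and $H^2\le\mathrm{KL}$ give, for independent samples of fixed sizes $n_x$,
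\begin{equation}\label{eq:types}
\Prb\Big(\sum_xn_xH^2(\hat P_x,P_x^I)>u\Big)\le e^{-u}\prod_x(n_x+1)^{M+1}\le\exp\big(-u+(\log\ell)^{O(1)}\big).
\end{equation}
Let $\mathcal E$ be the event that $I$ meets the inequality in the test, or that no test is run. Conditioning on the pilot, \eqref{eq:types} gives $\Prb(\mathcal E)\ge1-1/T$. So committing to a suboptimal period contributes $O(1)$ regret. Together with \eqref{eq:ucb}, this gives $\R=O(\ell^2)$ and proves consistency.

Now suppose that the optimal period is unique. Let $\mathcal G$ be the event that, for every $x$, the pilot has $|\overline l(x)-l(x)|\le\ell^{-1/8}$ and its empirical law is within $H$-distance $\ell^{-1/8}$ of $P^I_x$ at each of the $O(\log\log\ell)$ possible resolutions. By Hoeffding's inequality and \eqref{eq:types}, $\Prb(\mathcal G)\ge1-\ell^{-2}$. On $\mathcal G$, the period $\hat x$ is optimal, $\Delta(x)/2\le\hat\Delta(x)\le2\Delta(x)$, both $\tilde\Delta$ and $\hat I$ exist, and $\tilde\Delta\ge\Delta_{\min}/C$.

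\head{The test succeeds on $\mathcal E\cap\mathcal G$:} Use the distance $(\sum_xn_xH^2(P_x,P'_x))^{1/2}$, and let $J$ meet the inequality in the test. Then $J$ is within $\sqrt{8\ell}$ of $I$. Since $H(P^I_x,P^{\hat I}_x)\le2\ell^{-1/8}$, the instance $I$ is within $\sqrt\ell$ of $\hat I$. So $J$ is within $4\sqrt\ell$ of $\hat I$, and for each group,
\[
L\log M\sum_{x\in S_m}\pi_xH^2(P_x^{\hat I},P_x^J)\le16(2^m\tilde\Delta/C_0)^2 .
\]
Also $L^2\delta\log M\le CL^2\delta^{2/3}=C(\tilde\Delta/C_0)^2$. By \eqref{eq:design}, $q^{\hat I}(x)-q^J(x)\le C\hat\Delta(x)/C_0$ for all $x\ne\hat x$. By \eqref{eq:direct}, both $|q^I(x)-q^{\hat I}(x)|$ and $|q^I(\hat x)-q^J(\hat x)|$ are at most $C\tilde\Delta/C_0$. These constants $C$ do not depend on $C_0$. So for large $C_0$ and all $x\ne\hat x$,
\[
l^J(x)-\frac x{\hat x}\,l^J(\hat x)\ge\Delta(x)-\frac{C\hat\Delta(x)}{C_0}>0 .
\]
Thus $\hat x$ is optimal in $J$.

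\head{Regret:} The pilot costs $O(\sqrt\ell)$, and the complement of $\mathcal E\cap\mathcal G$ contributes $O(1)$. On $\mathcal G$, playing $\hat x$ is free, and periods in $S_m$ have gaps at most $2^{m+2}\tilde\Delta$. Exploration therefore costs at most
\[
C|X|+\sum_{m\ge0}\frac{4C_0^2L\ell\log M}{2^m\tilde\Delta}.
\]
Since $\log M\le C\log(2+L/\Delta_{\min})$, the theorem follows.
\end{proof}

\begin{remark}[The optimal coefficient]
In the setting of the lower bounds, fix $L\ge4$ and let $K\ge2$ and $\Delta\le2^{-48}$. Theorem~\ref{thm:lbfinite}(b), Theorem~\ref{thm:ubfinite}, and \eqref{eq:ucb} give
\[
\sup_{|X|\le K}\ \inf_{\text{consistent policies}}\ \sup_{I}\ \limsup_{T\to\infty}\frac{\R}{\log T}
=\Theta\Big(\frac{\min\{K,\log(1/\Delta)\}}{\Delta}\Big),
\]
where $I$ ranges over the instances in $\mathcal I_L$ with a unique optimal period and $\Delta_{\min}\ge\Delta$. When $K$ is of order $1/\Delta$, the coefficient given by \citet{zsm} is of order $\Delta^{-2}$, while the optimal one is of order $\Delta^{-1}\log(1/\Delta)$.
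\end{remark}

\subsection{Continuous Defense Periods}
Theorem~\ref{thm:ubfinite} is asymptotic for fixed $X$, so it does not give a bound over $X=[x_{\min},x_{\max}]$. We need an estimator that works when most edges of the bipartite graph are seen rarely or never.

Let $L\le T$, $\delta=(LT)^{-1/2}$, and $M=\lceil x_{\max}/\delta\rceil$. An \emph{arm} is an integer $k$ whose window $[k\delta,(k+2)\delta]$ lies in $X$. To pull it, play a uniformly random $x$ in the window; the attacker may see $x$. If a timestamp $a$ is observed, let $i=\lfloor a/\delta\rfloor$ and $j=\lfloor(x-a)/\delta\rfloor$, and record a \emph{hit} on the edge $(i,j)$ provided that $i+j=k$. Given any $a$ in cell $i$, the dwell time $x-a$ is uniform on an interval of length $2\delta$ that contains cell $k-i$. So the hit probability has exact product form:
\begin{equation}\label{eq:prod}
\Prb(\text{hit on }(i,j))=\phi_i\psi_j\quad(i+j=k),\qquad\psi_j=\frac1{2\delta}\int_{j\delta}^{(j+1)\delta}G(u)\,du .
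\end{equation}
Let $q_k=\sum_{i+j=k}f(j\delta)\phi_i\psi_j$, with $i,j\ge0$. Since $f$ and $G$ are nondecreasing, $q(k\delta)\le2q_k\le q((k+2)\delta)$. Moreover $q$ is $L$-Lipschitz, because $0\le q(x+h)-q(x)\le L\int[(fG)(u+h)-(fG)(u)]\,du\le Lh$. Hence $\lambda_k=(c_d+2q_k)/(k\delta)$ is within $CL\delta$ of $\lambda(x)$ for every period $x$ within $\delta$ of the window.

\begin{lemma}\label{lem:est}
Given a set $S$ of arms and $2s$ pulls of each, with $1\le s\le T$, one can compute estimates $\hat q_k$ and widths $w_k$ such that, with probability at least $1-T^{-2}$,
\[
|\hat q_k-q_k|\le w_k\ \text{ for all }k\in S,\qquad
\frac1{|S|}\sum_{k\in S}w_k=\widetilde O\Big(\sqrt{\frac L{s|S|}}+\frac M{s|S|}\Big).
\]
\end{lemma}

The proof is in the Appendix. The average width depends on the \emph{total} number of pulls. Algorithm~\ref{alg:cont} makes this accuracy uniform by repeating the estimation on the worse half of the arms. Again $C_0$ is a large constant.

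\begin{algorithm}[t]
\caption{Elimination with continuous periods}\label{alg:cont}
\begin{algorithmic}
\State {\bf Input:} $X=[x_{\min},x_{\max}]$, $T$, $L$. Initially all arms are active. Stop after $T$ rounds.
\For{$\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge L\delta$,}
\State Let $S$ be the set of active arms, and let $n=\lceil(\log T)^{C_0}(L/\epsilon^2+M/\epsilon)\rceil$.
\While{$S\ne\emptyset$}
\State Apply Lemma~\ref{lem:est} to $S$ with $s=\lceil n/|S|\rceil$ and fresh pulls.
\State Record $\hat\lambda_k=(c_d+2\hat q_k)/(k\delta)$ for the $\lceil|S|/2\rceil$ arms of least width; remove them from $S$.
\EndWhile
\State Deactivate each $k$ with $\hat\lambda_k>\min_{k'\text{ active}}\hat\lambda_{k'}+4\epsilon/x_{\min}$.
\EndFor
\State Pull any active arm until $T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ubcont}
Algorithm~\ref{alg:cont} has regret $\widetilde O(\sqrt{LT})$ on every instance in $\mathcal I_L$.
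\end{theorem}
\begin{proof}
We may assume that $T$ exceeds a constant, so every period is within $\delta$ of some window. With probability at least $1-1/T$, all completed applications of Lemma~\ref{lem:est} succeed. For large $C_0$, each then has average width at most $\epsilon/2$. So every recorded arm has $w_k\le\epsilon$ and $|\hat\lambda_k-\lambda_k|\le2\epsilon/x_{\min}$. It follows that an arm minimizing $\lambda_k$ is never deactivated, and that each pull in stage $\epsilon$ has regret at most $C(\epsilon+L\delta)\le2C\epsilon$.

A stage has $O(\log M)$ repetitions of at most $2(n+M)$ pulls, so its regret is $\widetilde O(L/\epsilon+M)$. Summing over $\epsilon\ge L\delta=\sqrt{L/T}$ gives $\widetilde O(\sqrt{LT})$. The remaining rounds cost at most $CL\delta T=C\sqrt{LT}$.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:lbcont}, the better of Algorithm~\ref{alg:cont} and UCB on a grid shows that the minimax regret over $\mathcal I_L$ is $\widetilde\Theta(\min\{\sqrt{LT},T^{2/3}\})$. For fixed $L$, revealing the attack time to the attacker thus lowers the defender's regret exponent from $2/3$ to $1/2$.
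\end{remark}

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:red}}
Let $\varrho(x)=\lambda_0-0.1/x$. Multiplying $p_x^0$ by $e^{-\theta}$ lowers $\lambda(x)$ by $(1-e^{-\theta})\varrho(x)$. On $[3,4]$ we have $\varrho\ge1/60$ and $\max\varrho/\min\varrho\le3/2$.

Suppose two timestamp densities have masses at most $1/2$ and ratio in $[e^{-\eta},e^\eta]$. The corresponding feedback laws then satisfy $\mathrm{KL}\le\chi^2\le(e^\eta-1)^2\le2\eta^2$. If two instances $I,J$ differ in this way on a set of periods that is played $n$ times, and agree elsewhere, the chain rule bounds the divergence between the laws of the history by $2\eta^2\E_In$.

(a) Let $I$ have $\theta=\frac\eta2\one_1$. Then $x_1$ is optimal, and all other gaps are at least $3(1-e^{-\eta/2})/60\ge\eta/50$. For $k\ne1$, let $J$ have $\theta=\frac\eta2\one_1+\eta\one_k$. Since $(1-e^{-\eta})/(1-e^{-\eta/2})>3/2$, the period $x_k$ is the unique optimum in $J$. Let $n_k$ count its plays. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{ls20} gives
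\[
\Prb_I(n_k>T/2)+\Prb_J(n_k\le T/2)\ge\tfrac12\exp(-2\eta^2\E_In_k).
\]
By consistency, the left side is at most $T^{-1+o(1)}$. So $\liminf_T\E_In_k/\log T\ge1/(2\eta^2)$. Multiply by the gaps and sum over $k\ne1$.

(b) Let $n_k$ count the plays in $X_k$, and choose $k$ with $\E n_k\le T/K$ in the balanced instance. The divergence from that instance to the $k$-th one is at most $2\eta^2T/K=1/8$. By Pinsker's inequality, $\E n_k\le T/2+T/4$ in the $k$-th instance. There, each period outside $X_k$ has gap at least $3(1-e^{-\eta})/60\ge\eta/25$. So $\R\ge\eta T/100=\sqrt{KT}/400$.\qed

\subsection{Proof of Lemma~\ref{lem:design}}
For a period $x$, let $k=\lfloor x/\delta\rfloor$, and write $j=k-i$. If $a$ is in cell $i$, then $(j-1)\delta\le x-a\le(j+1)\delta$. Put $g_{ij}=\phi_iG((j-1)\delta)\le P_x(i)$ and $f_j=f((j-1)\delta)$. Since $\phi_i\le L\delta$, telescoping the monotone functions $G$ and $fG$ gives
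\begin{equation}\label{eq:round}
\sum_i(P_x(i)-g_{ij})\le2L\delta,\qquad
\sum_if_jg_{ij}\le\sum_if_jP_x(i)\le q(x)\le\sum_if_jg_{ij}+2L\delta .
\end{equation}
Together with $\|P-P'\|_1\le2H(P,P')$, this proves \eqref{eq:direct}.

Let $g$ and $g'$ be these arrays for $I$ and $J$. The edges $(i,k-i)$ with $g>0$ form a matching $E_x$ in a bipartite graph on at most $2M$ vertices. Take $\pi$ from Lemma~\ref{lem:heat} with $\beta=L\delta$. Then $2\beta N\log N\le CL\log M$, and $\pi$ does not depend on $J$. We claim that
\begin{equation}\label{eq:nonlin}
\sum_{e\in E_x}(g_e-g'_e)^+\le C\sqrt{L\log M}\Big(\sum_{x'}\pi_{x'}\sum_{e\in E_{x'}}\big(\sqrt{g_e}-\sqrt{g'_e}\big)^2\Big)^{1/2}.
\end{equation}
By continuity, we may assume that the factors of $g'$ are positive. Both arrays have product form, so $z_e=\frac12\log(g'_e/g_e)$ equals $\nabla_eh$ for some $h$. With $t_e=\min\{|z_e|,1\}$, we have
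\[
(g_e-g'_e)^+\le2g_et_e,\qquad\big(\sqrt{g_e}-\sqrt{g'_e}\big)^2\ge g_et_e^2/4 .
\]
To handle the truncation in $t_e$, let $\tilde h=\sin(\omega h+\vartheta)$, where $\omega$ and $\vartheta$ are independent and uniform on $[0,1]$ and $[0,2\pi]$. Then always $|\nabla_e\tilde h|\le2t_e$, while
\[
\E|\nabla_e\tilde h|=\frac4\pi\int_0^1|\sin(\omega z_e/2)|\,d\omega\ge t_e/C.
\]
Applying Lemma~\ref{lem:heat} to $\tilde h$, taking square roots, and averaging proves \eqref{eq:nonlin}.

Finally, \eqref{eq:round} bounds $q^I(x)-q^J(x)$ by the left side of \eqref{eq:nonlin} plus $2L\delta$. By \eqref{eq:round} and $(\sqrt u-\sqrt v)^2\le|u-v|$, each inner sum on the right is at most $3H^2(P^I_{x'},P^J_{x'})+12L\delta$. Since $L\delta\le\sqrt{L\cdot L\delta}$, we obtain \eqref{eq:design}.\qed

\subsection{Proof of Lemma~\ref{lem:est}}
Consider the bipartite graph on $2M$ vertices formed by the matchings $E_k=\{(i,j):i+j=k\}$, $k\in S$. Split the pulls of each arm into two batches of size $s$, and let $N'_e$ and $N_e$ count the hits on $e$ in each. By \eqref{eq:prod}, both have mean $\mu_e=s\phi_i\psi_j\le sL\delta$. Our target is $sq_k=\sum_{e\in E_k}f(j\delta)\mu_e$.

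Here $\ell$ denotes a sufficiently large constant times $\log T$. Each of the polynomially many concentration bounds below fails with probability at most $2e^{-\ell/C}$, so all hold with probability at least $1-T^{-2}$. We work on that event; elsewhere the output may be arbitrary. Some edges will be \emph{discarded} with a known upper bound on $\mu_e$. Such an edge adds zero to $s\hat q_k$ and adds its upper bound to $sw_k$.

\head{Step 1: Weights up to a constant.} Fix $i$, and order its edges by $j$. Their weights are nondecreasing, since $G$ is. By Chernoff's bound, every run $R$ of consecutive edges satisfies
\[
N'(R)\ge\ell\ \Rightarrow\ N'(R)/2\le\mu(R)\le2N'(R),\qquad N'(R)<\ell\ \Rightarrow\ \mu(R)\le2\ell .
\]
Starting from the first edge with $N'_e\ge8\ell$, if there is one, all edges have $\mu_e\ge4\ell$. For them, $N'_e/2\le\mu_e\le2N'_e$.

Scan the earlier edges in order, closing a block whenever its count reaches $\ell$. Closed blocks have weight in $[\ell/2,18\ell]$, and a final unclosed block has weight at most $2\ell$. Let $b_t$ be the length of block $t$. Keep this block if it has closed blocks on both sides and $b_{t-1}\le72b_{t+1}$. Its edges then satisfy $\ell/(2b_{t-1})\le\mu_e\le18\ell/b_{t+1}$, which determines $\mu_e$ up to a constant factor.

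If instead $b_{t-1}>72b_{t+1}$, the mean edge weight at least doubles from block $t-1$ to block $t+1$. The means of closed blocks are nondecreasing and lie in $[\ell/(2M),18\ell]$. So only $O(\ell)$ blocks are not kept, and we discard them. By monotonicity, the $r$-th edge from the end of a block has $\mu_e\le18\ell/r$. Over all $i$, these upper bounds sum to $O(M\ell^3)$.

Group the kept edges by their lower bounds, rounded down to powers of two. This gives $O(\ell)$ classes, each with a known $\nu\le sL\delta$ such that $\nu\le\mu_e\le C\nu$ on the class.

\head{Step 2: Layers of expanders.} Take a class with $m$ edges, and set $d=m/(8M)$ and $\alpha=1/(8\log_2(2m))$. The volume of a vertex set is the sum of its current degrees. Repeat the following two operations while either is possible.
\begin{itemize}
\item Remove a vertex of degree less than $d$, together with its edges.
\item If a set $Z$ has at most half the volume of the component containing it, and fewer than $\alpha\operatorname{vol}(Z)$ edges leave it, remove those edges.
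\end{itemize}
The first operation removes at most $m/4$ edges in total. For the second, charge $\alpha$ to each edge endpoint in $Z$. An endpoint is charged at most $\log_2(2m)$ times, because the volume of its component halves each time. So this operation also removes at most $m/4$ edges.

Call the remaining graph a \emph{layer}, and repeat the construction on the removed edges. Over all classes we get $O(\ell^2)$ edge-disjoint layers. A layer with parameters $\nu,d$ has at most $8Md$ edges and minimum degree at least $d$. Under the weights $\mu$, each of its components has conductance $\Phi\ge1/(C\ell)$. By Cheeger's inequality \citep{sj}, the $\mu$-weighted random walk $W$ on each component has spectral gap $1-\lambda_2(W)\ge\Phi^2/2\ge\gamma:=1/(C\ell^2)$.

\head{Step 3: A projection bound.} Fix a layer. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the edge functions of the form $\nabla h$. Let $\mu(v)\ge\nu d$ be the weighted degree of $v$. For an edge function $y$, let $\bar y(v)$ be its $\mu$-weighted average over the edges at $v$. Note that $\Pi y=\Pi y'$ if and only if $y$ and $y'$ have the same vertex averages. We claim that, with $\rho=C\ell^3\ge1$,
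\begin{equation}\label{eq:proj}
\|\Pi y\|_\infty\le\rho\|\bar y\|_\infty,\qquad\|\Pi y\|_\mu^2\le\rho\sum_v\mu(v)\bar y(v)^2 .
\end{equation}
Work in one component. Let $\tilde y$ equal $\bar y$ on the left side and $-\bar y$ on the right; it has stationary mean zero. Then $\Pi y=\nabla h$ for any solution of $(\mathrm{Id}-W)h=\tilde y$, and we take $h=\int_0^\infty e^{-t(\mathrm{Id}-W)}\tilde y\,dt$. Stationary probabilities are at least $1/(CM^2)$, so the integrand has sup norm at most $\min\{1,CMe^{-\gamma t}\}\|\bar y\|_\infty$. Integrating gives the first bound. The second follows from $\|\nabla h\|_\mu^2=\sum_v\mu(v)h(v)\tilde y(v)\le\gamma^{-1}\sum_v\mu(v)\bar y(v)^2$.

\head{Step 4: Fitting a layer.} Discard each layer with $\nu d<16\rho^4\ell$. The upper bounds on its edges sum to at most $C\nu\cdot8Md=\widetilde O(M)$.

On any other layer, let $\hat\mu$ be the positive array of product form that has the same vertex sums as $(N_e)$. There is at most one such array: two of them would satisfy $\sum_e(\hat\mu_e-\hat\mu'_e)\log(\hat\mu_e/\hat\mu'_e)=0$, and each term is nonnegative. We show that it exists and is accurate. Condition on the first batch, and put $\xi_e=N_e/\mu_e-1$. Chernoff's bound gives $\|\bar\xi\|_\infty\le\eta:=\sqrt{\ell/(\nu d)}\le1/(4\rho^2)$. Let $\zeta(z)=e^z-1-z$, so that $|\zeta(z)|\le z^2$ for $|z|\le1$. By \eqref{eq:proj}, the continuous map
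\[
z\mapsto\Pi\xi-\Pi\zeta(z)
\]
sends $\{z\in\operatorname{range}\Pi:\|z\|_\infty\le2\rho\eta\}$ into itself, because $\rho\eta+4\rho^3\eta^2\le2\rho\eta$. At a fixed point, $\Pi(e^z-1)=\Pi\xi$. So $\mu e^z$ has product form and the required vertex sums, and it equals $\hat\mu$. Moreover,
\begin{equation}\label{eq:lin}
\hat\mu/\mu-1=\Pi\xi+(\mathrm{Id}-\Pi)\zeta(z),\qquad\|(\mathrm{Id}-\Pi)\zeta(z)\|_\infty\le8\rho^3\eta^2 .
\end{equation}

Suppose arm $k$ has $m_k\ge1$ edges in this layer. Let $y_e=f(j\delta)$ on these edges and $y_e=0$ elsewhere. The layer adds $\sum_ey_e\hat\mu_e$ to $s\hat q_k$. By \eqref{eq:lin} and the self-adjointness of $\Pi$, its error is
\[
\sum_ey_e(\hat\mu_e-\mu_e)=\sum_e(\Pi y)_e(N_e-\mu_e)+\widetilde O(m_k/d).
\]
Since $E_k$ is a matching, $|\bar y(v)|\le C\nu/\mu(v)$, and $\bar y$ vanishes outside $2m_k$ vertices. So \eqref{eq:proj} gives $\|\Pi y\|_\infty\le C\rho/d$ and $\|\Pi y\|_\mu^2\le C\rho\nu m_k/d$. Each pull hits at most one edge. The first term on the right is therefore a sum of independent centered variables, one per pull, each bounded by $2\|\Pi y\|_\infty$, with total variance at most $\|\Pi y\|_\mu^2$. By Bernstein's inequality, the error is
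\[
\widetilde O\big(\sqrt{\nu m_k/d}+m_k/d\big).
\]
This bound involves only known quantities, and we add it to $sw_k$.

\head{Step 5: Averaging.} In each layer, $\sum_km_k/d\le8M$ and $M\nu\le CsL$. Applying Cauchy--Schwarz, summing over the $O(\ell^2)$ layers, and including the discarded edges gives
\[
\sum_{k\in S}sw_k=\widetilde O\big(\sqrt{sL|S|}+M\big).
\]
Dividing by $s|S|$ completes the proof.\qed

\end{document}
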